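\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,enumitem,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\risk}{\mathcal{E}}

\title{A private kernel trick for black-box constructions, and a barrier to basing the hardness of private learning on one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private kernel methods typically need an explicit feature map, or else return a Gaussian process that has no short description. We ask when a private predictor can be published for a kernel that is computed with a black-box subroutine, modeled as an oracle. We prove that this is possible whenever the kernel is positive semidefinite for every oracle. For any convex Lipschitz loss, our learner satisfies pure differential privacy and uses polynomially many samples and oracle queries. The method extends beyond kernels: every concept class that is PAC learnable for every oracle is privately learnable, with polynomial overhead in samples and queries. Consequently, no fully black-box construction from one-way functions yields a class that is efficiently learnable but not efficiently privately learnable. This gives a reason why the known separations need much stronger cryptography. We also construct an oracle relative to which efficient private and non-private PAC learning coincide, although infinitely-often one-way functions exist. The main tool is a packing lemma for query transcripts. Between oracle queries, our algorithms use polynomial space and may use exponential time.
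\end{abstract}

\section{Introduction}
Differential privacy (DP) limits what the output of an algorithm can reveal about any one record \citep{dmns}. The output of a learning algorithm is a predictor, and the usual aim is to publish it, so that anyone can evaluate it without returning to the data holder.

Kernel methods fit this aim poorly, because their predictors are written in terms of the training points. For shift-invariant kernels, \citet{cms} and \citet{rbht} avoid the problem with random Fourier features. For general kernels, \citet{hrw} and \citet{lpa} use Gaussian processes, and the latter obtain minimax rates for private empirical risk minimization (ERM). However, a sample path has no short description in general. It is either drawn at all inputs at once, or drawn point by point by a server that remembers the earlier points. \citet{lpa} leave more efficient variants open, and \citet{jt} describe publication for general kernels as apparently intractable.

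This difficulty is an instance of a question of \citet{klnrs}: is everything that is efficiently learnable also efficiently privately learnable? \citet{bz} and \citet{bcd} gave negative answers using order-revealing encryption and assumptions comparable to program obfuscation. Neighboring problems need only one-way functions, the minimal assumption of cryptography. One-way functions separate PAC learning from online learning \citep{blum94}, separate private learning from online learning \citep{bun20}, and make private query release hard \citep{kmuw}. Can they also make a kernel, or any learnable class, hard to learn privately?

We show that they cannot do so in a black-box way. Consider a kernel or a concept class that calls an arbitrary subroutine, and suppose that its positive semidefiniteness, or its non-private learnability, holds whatever the subroutine computes. We prove three results.
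\begin{enumerate}[itemsep=0pt]
\item Every such kernel has a pure DP learner for convex Lipschitz losses. The sample size, the length of the published predictor and the number of subroutine calls are all polynomial (Theorem~\ref{thm:kernel}).
\item Every such concept class has a pure DP PAC learner at polynomial cost in the same resources (Theorem~\ref{thm:pac}). No other property of the class is needed.
\item Hence no fully black-box construction from one-way functions separates private from non-private learning (Theorem~\ref{thm:bb}). Relative to a suitable oracle, the two notions coincide (Theorem~\ref{thm:oracle}).
\end{enumerate}
Exhaustive search does not give these results, since evaluating every hypothesis takes exponentially many calls. Our learners first decide, privately, which calls to make on each input. The answers then determine enough about the unevaluated hypotheses to choose among them.

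Section~\ref{sec:problem} sets up the model. Section~\ref{sec:alg} presents the two algorithms and their privacy guarantee. Sections~\ref{sec:kernel} and~\ref{sec:pac} analyze their accuracy, and Section~\ref{sec:crypto} derives the cryptographic consequences. All proofs are in the Appendix.

\subsection{Notation}
Inputs lie in $\{0,1\}^d$. An \emph{oracle} is a map $O$ from a set of at most $2^b$ \emph{addresses} to $\{0,1\}$. A \emph{table} $\pi$ is a partial map of this kind, $[\pi]$ is its domain, and its size is $|[\pi]|$. Two tables are \emph{compatible} if they agree on their common addresses. We write $\pi\subset O$ if $O$ extends $\pi$. For a family $\cT$ of tables, $\cT|_{u,v}$ denotes the members that are compatible with both $u$ and $v$.

A \emph{$q$-query algorithm} reads at most $q\ge1$ addresses, whatever the oracle. The \emph{transcripts} of a deterministic algorithm on a given input are the tables that record its possible runs. If an oracle extends a transcript, then the algorithm makes that run on the oracle. Throughout, $\epsilon,\alpha,t\in(0,1]$.

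\subsection{Related works}
\citet{jt} obtain private kernel predictions by allowing interaction or public unlabeled data, or by restricting the kernel. \citet{bms} give margin guarantees for shift-invariant kernels. \citet{bbv} show that a black-box kernel cannot in general be turned into explicit features without samples. We use no public data and no feature map.

The generic learner of \citet{klnrs} evaluates every concept. Conversions from online to private learning control the sample size, but they do not preserve efficiency \citep{bcd}. The closest barrier that we know of is due to \citet{tz}. They design private sanitizers in the random oracle model to rule out short traitor tracing schemes whose user keys do not depend on the oracle. In our setting the data may depend on the oracle arbitrarily, while correctness is required for every oracle. The two settings are therefore incomparable.

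Our proofs borrow several ideas. Measuring progress by the length of the surviving certificates is the method of \citet{bi}, as is the use of generic oracles. Playing disjoint modifications against a randomized query algorithm is the block sensitivity argument of \citet{nisan}. \citet{bksy} use related reasoning against perfectly correct cryptographic constructions. The covering step of Algorithm~\ref{alg:pac} follows \citet{rivest}. The new ingredients are a packing argument that treats hypotheses and examples simultaneously, and the private selection of queries.

\section{Problem formulation}\label{sec:problem}
\subsection{Kernel method and concept classes}
A learner receives $n$ i.i.d.\ examples and may query $O$. It publishes a string, from which a fixed procedure computes a predictor $\widetilde f$. That procedure may also query $O$, but it has no access to the examples and keeps no state.

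\begin{assumption}[Unconditional kernel]\label{as:kernel}
A deterministic $q$-query algorithm computes $k^O(x,x')\in[-1,1]$, and $k^O$ is symmetric and positive semidefinite for every oracle $O$.
\end{assumption}

The assumption says that positive semidefiniteness follows from the construction, and needs no promise about the subroutine. The addresses read may depend jointly on $x$ and $x'$. We write $\mathcal H$ for the reproducing kernel Hilbert space of $k^O$, and $\risk(f)=\E[l(Y,f(X))]$ for the risk.

\begin{assumption}[Loss]\label{as:loss}
For every $y$, the function $l(y,\cdot)$ is convex and $c_1$-Lipschitz on $[-R,R]$. Moreover, $\sup_y|l(y,0)|<\infty$.
\end{assumption}

This covers the hinge and logistic losses, and the squared loss with bounded responses.

A \emph{concept class} is a deterministic $q$-query algorithm that maps $c\in\{0,1\}^s$ and $x$ to $c^O(x)\in\{-1,1,\star\}$. A distribution on $\{0,1\}^d\times\{\pm1\}$ is \emph{realizable under $O$} if $Y=c^O(X)$ almost surely for some $c$. The optional value $\star$ lets a concept exclude inputs, for example those whose public parameters were not generated from the coins in $c$.

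\begin{assumption}[Unconditional learnability]\label{as:pac}
There is a randomized $q$-query algorithm $A$ that takes $m\ge1$ examples and a test input and returns a label. For every $O$ and every distribution realizable under $O$, it errs with probability at most $1/4$.
\end{assumption}

Any PAC learner that works for every oracle gives such an $A$, by taking its accuracy and confidence parameters to be $1/8$.

\subsection{Privacy}
\begin{definition}[Differential privacy]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Prob(\mathcal M(D)\in E)\le e^\epsilon\,\Prob(\mathcal M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. When $\delta=0$, we say that it is $\epsilon$-DP.
\end{definition}

Our only privacy tool is the exponential mechanism, in the following form.

\begin{proposition}[Private selection, \citealp{mt}]\label{prop:select}
Let $\Theta$ be a finite set, and let $\Lambda$ be a finite set of $[-1,1]$-valued functions. Suppose that each score $u(\theta,P)$ is formed from the means $\E_P\varphi$, $\varphi\in\Lambda$, by minima and maxima. Given $n_0$ items with empirical distribution $\widehat P$, draw $\theta$ with probability proportional to $\exp(\epsilon n_0u(\theta,\widehat P)/4)$. This is $\epsilon$-DP. If the items are i.i.d.\ from $P$, $\tau\in(0,1]$, and
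\[
n_0\ge\frac{32\log(4|\Theta||\Lambda|/t)}{\epsilon\tau^2},
\]
then $u(\theta,P)\ge\max_{\theta'}u(\theta',P)-\tau$ with probability at least $1-t$.
\end{proposition}

\section{Query selection-based DP learning algorithms}\label{sec:alg}
Both algorithms build a \emph{view} $V$, which is a public query procedure that maps each input $x$ to a table $V(x)\subset O$. We write $\bar x=(x,V(x))$. More generally, a \emph{viewed point} is any pair $(x,v)$ of an input and a table. It is \emph{truthful} if $v\subset O$. The view grows by means of rules, which we define next.

\subsection{Rules and the packing lemma}
Fix finite sets of \emph{rows} and \emph{columns}. Each row $g$ carries a table $u_g$, and each column $z$ carries a table $v_z$. For every $g$, $z$ and $\sigma\in\{\pm1\}$, we are given an ordered, possibly empty family $\cL(g,z,\sigma)$. Its members are tables of size at most $q$ that are compatible with $u_g$ and $v_z$.

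For sets of addresses $U$ and $F$, call $\pi\in\cL(g,z,\sigma)$ \emph{clear} of $(U,F)$ if
\[
[\pi]\cap U\subseteq[u_g]\qquad\text{and}\qquad[\pi]\cap F\subseteq[v_z].
\]
The pair $(U,F)$ \emph{blocks} the family if the family is nonempty and has no clear member.

Given rows $g_1,\dots,g_M$, columns $z_1,\dots,z_N$ and signs $\sigma_1,\dots,\sigma_N$, fill an $M\times N$ grid recursively. Put
\begin{equation}\label{eq:grid}
U_{ai}=\bigcup_{i'<i}[\pi_{ai'}],\qquad F_{ai}=\bigcup_{a'<a}[\pi_{a'i}].
\end{equation}
Let $\pi_{ai}$ be the first member of $\cL(g_a,z_i,\sigma_i)$ that is clear of $(U_{ai},F_{ai})$, or the empty table if there is none. Note that $U_{ai}$ does not depend on $z_i$, and $F_{ai}$ does not depend on $g_a$.

\begin{definition}[Rule]
A rule is a list $\omega=(g_1,\dots,g_{a-1};\,z_1,\dots,z_{i-1};\,\sigma_1,\dots,\sigma_i)$ with $a\le M$ and $i\le N$. Let $U_\omega(g)$ be the set $U_{ai}$ obtained with $g_a=g$, and let $F_\omega(z)$ be the set $F_{ai}$ obtained with $z_i=z$. The rule blocks $(g,z)$ if $(U_\omega(g),F_\omega(z))$ blocks $\cL(g,z,\sigma_i)$.
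\end{definition}

We have $|U_\omega(g)|\le Nq$ and $|F_\omega(z)|\le Mq$. The tables inside a rule need not agree with $O$, and they are never checked. Thus all rules can be evaluated on a viewed point without any further query. The next lemma describes what happens when no rule blocks often.

\begin{lemma}[Packing]\label{lem:pack}
Let $\rho$ and $\nu$ be distributions on rows and columns, with $v_z\subset O$ for $\nu$-almost all $z$. Suppose that every rule blocks $(g,z)\sim\rho\times\nu$ with probability at most $\eta$. Draw $g\sim\rho$, $z_1,\dots,z_N\sim\nu$ and uniform signs $\sigma_1,\dots,\sigma_N$, all independently. These can be coupled with a random oracle $O'$ so that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item with probability at least $1-N\eta$, the oracle $O'$ extends a member of every nonempty family $\cL(g,z_i,\sigma_i)$, $i\le N$;
\item $\Prob(O'(w)\ne O(w)\mid z_{1:N},\sigma_{1:N})\le N/M$ for every address $w$.
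\end{enumerate}
\end{lemma}

In that case, random signs can be planted by changes to the oracle that are hard to detect. Assumptions~\ref{as:kernel} and~\ref{as:pac} will each rule this out. When a rule does block, reading its addresses makes progress, which we measure as follows. For a family $\cT$ of tables of size at most $q$, define
\[
\psi(\cT,u,v)=1+\max_{\pi\in\cT|_{u,v}}\Big(\big|[\pi]\setminus[u]\big|+\big|[\pi]\setminus[v]\big|\Big),
\]
with $\psi=0$ if $\cT|_{u,v}$ is empty.

\begin{lemma}[Progress]\label{lem:progress}
We have $0\le\psi\le3q$. If $u'$ extends $u$ and $v'$ extends $v$, then $\psi(\cT,u',v')\le\psi(\cT,u,v)$. Suppose also that $(U,F)$ blocks $\cT|_{u,v}$, with row table $u$ and column table $v$, and that $U\subseteq[u']$ and $F\subseteq[v']$. Then $\psi(\cT,u',v')\le\psi(\cT,u,v)-1$.
\end{lemma}

\subsection{Algorithms and their privacy analysis}
In the algorithms, \emph{select} means applying Proposition~\ref{prop:select} to a fresh batch of examples, with accuracy $\tau$ and failure probability $t/(2T)$.

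For kernels, we normalize to $R=c_1=1$ by replacing $l(y,\cdot)$ with $l(y,R\,\cdot)/(c_1R)$ and multiplying the final predictor by $R$. For an integer $J$, let $\cT_j(x,x')$ be the set of transcripts on $(x,x')$ whose output $k$ satisfies $\lfloor Jk\rfloor=j$. Take viewed points $g=(x,u)$ and $z=(x',v)$. Let $j_+$ and $j_-$ be the largest and smallest $j$ for which $\cT_j(x,x')|_{u,v}$ is nonempty, or $0$ if there is no such $j$. Define
\[
k_\pm(g,z)=j_\pm/J,\qquad \cL(g,z,\pm1)=\cT_{j_\pm}(x,x')|_{u,v}.
\]
Up to rounding, $k_-$ and $k_+$ are the extreme kernel values that the two tables allow.

\begin{algorithm}[ht]
\caption{DP kernel learning by query selection}\label{alg:kernel}
\textbf{Parameters:} $p=\lceil16/\alpha^2\rceil$, $J=9p$, $N=J^2$, $M=J^7q$, $T=18J^4q$, $\eta=J^{-3}$, $\tau=\eta/2$. The rows and the columns are all viewed points with tables of size at most $T(M+N)q$.
\begin{enumerate}[itemsep=0pt]
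\item Start with the empty view $V$, and repeat $T$ times:
\begin{enumerate}[itemsep=0pt]
\item Using disjoint pairs of examples as items, select a rule $\omega$ with score $\Prob(\omega\text{ blocks }(\bar X,\bar X'))$.
\item Extend $V$ so that on input $x$ it also reads $U_\omega(\bar x)\cup F_\omega(\bar x)$.
\end{enumerate}
\item Let $\mathcal F$ consist of the functions $x\mapsto\sum_{j\le p}a_jk_+(g_j,\bar x)$, clipped to $[-1,1]$, where the $g_j$ are rows and $a_j\in p^{-2}\mathbb Z\cap[-1,1]$. Select $\widetilde f\in\mathcal F$ with score $\E[l(Y,0)-l(Y,\widetilde f(X))]$.
\end{enumerate}
\textbf{Return} the selected rules and $\widetilde f$.
\end{algorithm}

For a concept class, let $\cT_y(c,x)$ be the set of transcripts on $(c,x)$ with output $y$. A row is now a \emph{candidate} $g=(c,B)$, where the table $B$ guesses part of the oracle. For a viewed point $z=(x,v)$, put $\cL(g,z,y)=\cT_y(c,x)|_{B,v}$. The candidate is \emph{open} at $z$ if this family is nonempty for both $y=1$ and $y=-1$. It \emph{votes} $y$ if the family is nonempty for $y$ and empty for $-y$.

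\begin{algorithm}[ht]
\caption{DP PAC learning by query selection}\label{alg:pac}
\textbf{Parameters:} $N=8m$, $M=32Nq$, $\eta=1/(32N)$, $\gamma=\alpha/3$, $\theta=\gamma\eta/8$, $T=\lceil9q/\theta\rceil$, $\tau=\gamma/T$. The set $\cG$ of rows consists of all candidates with tables of size at most $TNq$. Let $K=\lceil(2/\eta)\log(2|\cG|)\rceil$. The columns are all viewed points with tables of size at most $TKMq$.

Start with the empty view $V$, an empty list, and $S=\{0,1\}^d$. Repeat $T$ times:
\begin{enumerate}[itemsep=0pt]
\item Select a tuple of rules $(\omega_1,\dots,\omega_K)$ with score
\[
\min_{g\in\cG}\max_{j\le K}\Prob\big(X\in S,\text{ and either $g$ is not open at $\bar X$ or $\omega_j$ blocks $(g,\bar X)$}\big).
\]
\item Select $g$, from $\cG$ together with a dummy that never votes, with score
\[
\gamma\,\Prob(X\in S,\ g\text{ votes }Y\text{ at }\bar X)-\Prob(X\in S,\ g\text{ votes }{-Y}\text{ at }\bar X).
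\]
\item Append $g$, with the current view, to the list. Remove from $S$ the inputs at which it votes.
\item Extend $V$ so that on input $x$ it also reads $\bigcup_jF_{\omega_j}(\bar x)$.
\end{enumerate}
\textbf{Return} the selected rules and the list. The predictor $\widetilde f$ outputs the first vote in the list, or $1$ if there is none.
\end{algorithm}

\begin{theorem}\label{thm:priv}
For every oracle, Algorithms~\ref{alg:kernel} and~\ref{alg:pac} are $\epsilon$-DP. Each uses at most $\Gamma\log(2/t)/\epsilon$ examples and oracle queries. The published string has length at most $\Gamma$, and the predictor makes at most $\Gamma$ queries per input. Here $\Gamma=\mathrm{poly}(d,b,q,1/\alpha)$ for Algorithm~\ref{alg:kernel}, and $\Gamma=\mathrm{poly}(s,m,d,b,q,1/\alpha)$ for Algorithm~\ref{alg:pac}.
\end{theorem}

A rule contains viewed points, but the number of addresses that it adds does not depend on their size. The views therefore grow additively over the rounds, which keeps the cost polynomial.

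\section{Excess risk analysis of DP kernel learning}\label{sec:kernel}
\begin{theorem}\label{thm:kernel}
Under Assumptions~\ref{as:kernel} and~\ref{as:loss}, for every oracle and every data distribution, Algorithm~\ref{alg:kernel} satisfies
\[
\risk(\widetilde f)-\min_{\|f\|_{\mathcal H}\le R}\risk(f)\le c_1R\alpha
\]
with probability at least $1-t$.
\end{theorem}

The main step is to show that, for the final view, the tables $V(X)$ and $V(X')$ nearly determine $k^O(X,X')$. The kernel can then be replaced by $k_+$, which makes no queries. This allows the last selection to range over all possible support points.

Assumption~\ref{as:kernel} cannot be weakened to a promise that the actual oracle gives a valid kernel. The next statement is a formal version of the obstacle described by \citet{cms} and \citet{jt}. We include it only for contrast.

\begin{proposition}\label{prop:promise}
Let $d$ be even, and let the oracle return the values of a positive semidefinite kernel bounded by $1$. Suppose that a learner is $(\epsilon,\delta)$-DP for every such kernel, that its predictors take values in $[-1,1]$, and that training and one prediction use at most $Q\ge1$ kernel evaluations. Then, for some rank-one kernel and some distribution, its expected excess hinge risk over the unit ball is at least $1-n\delta-7ne^\epsilon Q2^{-d/2}$.
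\end{proposition}

\section{DP learning of general concept classes}\label{sec:pac}
For a general class, we cannot hope to determine the values of all concepts. The following lemma shows that a few rules make progress on every candidate that is open nearly everywhere. The learner therefore does not need to know which candidate is the true one.

\begin{lemma}\label{lem:cover}
Suppose that Assumption~\ref{as:pac} holds, and take the parameters of Algorithm~\ref{alg:pac}. For every distribution $\nu$ of truthful columns, there are rules $\omega_1,\dots,\omega_K$ with the following property. If $g\in\cG$ is open with $\nu$-probability at least $1-\eta$, then some $\omega_j$ blocks $(g,z)$ with $\nu$-probability at least $\eta/2$.
\end{lemma}

\begin{theorem}\label{thm:pac}
Under Assumption~\ref{as:pac}, for every oracle $O$ and every distribution realizable under $O$, Algorithm~\ref{alg:pac} satisfies $\Prob(\widetilde f(X)\ne Y)\le\alpha$ with probability at least $1-t$.
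\end{theorem}

Together, Theorems~\ref{thm:priv} and~\ref{thm:pac} show that pure privacy has at most a polynomial price, in samples and queries simultaneously. Algorithm~\ref{alg:pac} never runs the non-private algorithm $A$. It uses only the bounds $m$ and $q$, and the analysis uses only the existence of $A$.

\section{Consequences for cryptographic hardness}\label{sec:crypto}
We now let the sizes vary, and consider classes and kernels evaluated by polynomial-time oracle machines. Losses are assumed to be computable in polynomial time without the oracle. The following definition specializes the standard one of \citet{rtv}.

\begin{definition}[Fully black-box separation]\label{def:bb}
A fully black-box separation from one-way functions consists of three polynomial-time oracle machines: a concept class, a learner and a reduction. For every length-preserving function $F$, they satisfy two conditions.
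\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The learner PAC learns the class relative to $F$.
\item Given access to $F$, to any $\epsilon$-DP PAC learner for the class with polynomial sample size and output length, and to that learner's predictors, the reduction inverts $F$ with non-negligible probability.
\end{enumerate}
For kernels, condition (i) says that the kernel is positive semidefinite and bounded by $1$, and the learner in (ii) has the guarantee of Theorem~\ref{thm:kernel}.
\end{definition}

\begin{theorem}\label{thm:bb}
There is no fully black-box separation from one-way functions, either for concept classes or for kernels.
\end{theorem}

Our learners are pure DP, so the theorem also excludes separations for $(\epsilon,\delta)$-DP. Its proof applies equally to pseudorandom functions and collision-resistant hash functions, since a random oracle provides them and they have no correctness requirement.

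The next theorem makes no assumption about other oracles. In exchange, it gives one-wayness only on infinitely many input lengths.

\begin{theorem}\label{thm:oracle}
There is an oracle relative to which the following statements all hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Some polynomial-time function is one-way on an infinite set of input lengths.
\item Every polynomial-time evaluable concept class that is PAC learnable in polynomial time is $\epsilon$-DP PAC learnable in polynomial time.
\item Every polynomial-time positive semidefinite kernel bounded by $1$ has a polynomial-time $\epsilon$-DP learner with the guarantee of Theorem~\ref{thm:kernel}.
\end{enumerate}
\end{theorem}

\section{Discussion}
We have shown that a kernel or concept class that is valid for every behavior of its subroutine can be learned privately with polynomially many samples and calls. For kernel methods, this locates the difficulty of publishing a private predictor. It does not come from exponentially many features, or from a subroutine that is hard to invert. In the query model it arises only when positive semidefiniteness rests on a promise about the subroutine. For learning theory, the result shows that the assumptions of \citet{bz} and \citet{bcd} cannot be weakened to one-way functions by fully black-box methods.

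The results have three limitations. First, the algorithms are not practical: between queries they search exponentially large sets. Second, the sample size depends polynomially on $d$, $b$ and $q$, so Theorem~\ref{thm:kernel} does not recover the rates of \citet{lpa}. We do not know whether their random projection can itself be evaluated with few queries under Assumption~\ref{as:kernel}. Third, the proofs need the assumptions to hold at every oracle that differs from the true one in at most $Nq$ addresses. They do not cover constructions whose correctness requires a permutation, or holds only for most oracles. These cases remain open, as does the use of non-black-box techniques.

\appendix
\section{Proofs of omitted lemmas and theorems}

\subsection{Proof of Proposition~\ref{prop:select}}
Changing one item moves each empirical mean, and hence each score, by at most $2/n_0$. The exponential mechanism is therefore $\epsilon$-DP. With probability at least $1-t/2$, the empirical score of its output is within $4\log(2|\Theta|/t)/(\epsilon n_0)\le\tau/8$ of the maximum. By Hoeffding's inequality, with probability at least $1-t/2$, every empirical mean is within $\sqrt{2\log(4|\Lambda|/t)/n_0}\le\tau/4$ of its expectation. The total loss is at most $\tau/8+\tau/2$. \qed

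\subsection{Proof of Lemma~\ref{lem:pack}}
Draw $g_1,\dots,g_M\sim\rho$ and a uniform index $a\le M$, independently of each other and of the columns and signs. Set $g=g_a$, which gives the required joint distribution. Fill the grid as in \eqref{eq:grid}.

Two tables in row $a$ overlap only inside $[u_{g_a}]$, where both agree with $u_{g_a}$. The tables $\pi_{a1},\dots,\pi_{aN}$ are therefore pairwise compatible. Let $O'$ be $O$ overwritten by these tables.

For (i), fix $a$ and $i$. The rule $(g_{1:a-1};z_{1:i-1};\sigma_{1:i})$ is independent of $(g_a,z_i)$, so the family in cell $(a,i)$ is blocked with probability at most $\eta$. If the family is nonempty and not blocked, then $\pi_{ai}$ belongs to it. A union bound over $i$ proves (i).

For (ii), fix the whole grid and an address $w$. If $\pi_{ai}$ disagrees with $O$ at $w$, then $w\notin[v_{z_i}]$, because $\pi_{ai}$ is compatible with $v_{z_i}\subset O$. Two tables in column $i$ overlap only inside $[v_{z_i}]$. Each column thus contains at most one table that disagrees with $O$ at $w$. Hence at most $N$ of the $M$ choices of $a$ give $O'(w)\ne O(w)$. \qed

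\subsection{Proof of Lemma~\ref{lem:progress}}
Clearly $0\le\psi\le2q+1\le3q$. Extending $u$ and $v$ can only shrink $\cT|_{u,v}$ and the two set differences. Under the blocking assumption, $\psi(\cT,u,v)\ge1$, and every $\pi\in\cT|_{u,v}$ has an address in $U\setminus[u]$ or in $F\setminus[v]$. So each $\pi$ either becomes incompatible or loses an element from one of its set differences. \qed

\subsection{Proof of Theorem~\ref{thm:priv}}
Fix the oracle. Each record belongs to one item of one batch. Given the earlier selections, the view of a record and its membership in $S$ depend on that record alone. Changing a record leaves the earlier selections unchanged and changes the law of one selection by a factor of at most $e^\epsilon$. Given that selection, the later ones do not depend on the record. This proves privacy.

Each round adds at most $(M+N)q$ addresses to the view in Algorithm~\ref{alg:kernel}, and at most $KMq$ in Algorithm~\ref{alg:pac}. Every $\bar x$ therefore satisfies the stated size bound. In Algorithm~\ref{alg:pac}, the parameters are defined in the order $T$, $\cG$, $K$, columns, so there is no circular dependence. Rows, columns, rules and members of $\mathcal F$ all have descriptions of polynomial length. Thus $\log(|\Theta||\Lambda|)$ and $1/\tau$ are polynomial in each of the at most $2T$ selections, and Proposition~\ref{prop:select} gives the sample bound. The only oracle queries are those that compute the views of the examples or of a test input. \qed

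\subsection{Proof of Theorem~\ref{thm:kernel}}
We work with $R=c_1=1$, on the event that all selections are $\tau$-accurate. This event has probability at least $1-t$. For independent inputs $X$ and $X'$, define
\[
\Delta(V)=\E\big[k_+(\bar X,\bar X')-k_-(\bar X,\bar X')\big].
\]
The true transcript is compatible with truthful tables. So for truthful points both families $\cL$ are nonempty, and
\begin{equation}\label{eq:width}
|k^O(x,x')-k_+(\bar x,\bar x')|\le k_+(\bar x,\bar x')-k_-(\bar x,\bar x')+1/J.
\end{equation}
Moreover, $\Delta(V)$ does not increase when $V$ is extended.

\emph{Step 1: if every rule blocks $(\bar X,\bar X')$ with probability at most $\eta$, then $\Delta(V)\le8/J$.}
Apply Lemma~\ref{lem:pack} with $\rho$ and $\nu$ both equal to the law of $\bar X$. Write $g=\bar X$ and $z_i=\bar X_i$, and let $G=(k^O(X_i,X_j))_{i,j\le N}$. Computing $G$ reads at most $N^2q$ addresses, which are determined by the columns. By (ii), the oracle $O'$ changes one of them with probability at most $N^3q/M=1/J$. Conclusion (i) fails with probability at most $N\eta=1/J$.

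Outside these two events, $G$ is also the Gram matrix of $k^{O'}$ on $X_1,\dots,X_N$, and $k^{O'}(X,X_i)$ is within $1/J$ of $k_{\sigma_i}(\bar X,\bar X_i)$ for every $i$. The kernel $k^{O'}$ is positive semidefinite by Assumption~\ref{as:kernel}. The Cauchy--Schwarz inequality in its Hilbert space gives
\[
Z:=\sum_{i=1}^N\sigma_ik_{\sigma_i}(\bar X,\bar X_i)\le\sum_{i=1}^N\sigma_ik^{O'}(X,X_i)+\frac NJ\le\sqrt{\sigma^\top G\sigma}+\frac NJ.
\]
On the two exceptional events, $Z\le N$. The signs are independent of the inputs, so $\E Z=N\Delta(V)/2$ and $\E\sqrt{\sigma^\top G\sigma}\le\sqrt N=N/J$. Hence $N\Delta(V)/2\le4N/J$.

\emph{Step 2: the final view satisfies $\Delta(V)\le8/J$.}
Consider the potential
\[
\Psi(V)=\E\sum_{j=-J}^{J}\psi\big(\cT_j(X,X'),V(X),V(X')\big)\in[0,9Jq].
\]
If the claim fails, then $\Delta>8/J$ at the start of every round. By Step 1, some rule then blocks with probability greater than $\eta$, so the selected rule blocks with probability greater than $\eta/2$. The new views contain $U_\omega(\bar X)$ and $F_\omega(\bar X')$. By Lemma~\ref{lem:progress}, every round lowers $\Psi$ by more than $\eta/2$. This is impossible, since $T\eta/2=9Jq$.

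\emph{Step 3: $\mathcal F$ contains a good predictor.}
For the analysis only, draw new examples $(X_j,Y_j)_{j\le p}$. Run stochastic subgradient descent on the unit ball of $\mathcal H$, with projection, initial point $0$ and step size $p^{-1/2}$. The subgradients have norm at most $1$. By the standard bound \citep[Chapter 14]{ssbd}, the average iterate $f$ satisfies
\[
\E\,\risk(f)\le\min_{\|h\|_{\mathcal H}\le1}\risk(h)+p^{-1/2}.
\]
Projection only shrinks coefficients, so $f=\sum_ja_jk^O(X_j,\cdot)$ with $|a_j|\le p^{-1/2}$. Also $|f|\le1$.

Form $f'\in\mathcal F$ by taking $g_j=\bar X_j$ and rounding each $a_j$ toward zero to a multiple of $p^{-2}$. By \eqref{eq:width} and Step 2,
\[
\E|f(X)-f'(X)|\le\sqrt p\cdot\frac9J+\frac1p\le2p^{-1/2}.
\]
The loss is $1$-Lipschitz, so some member of $\mathcal F$ has excess risk at most $3p^{-1/2}\le3\alpha/4$. The last selection adds at most $\tau\le\alpha/4$. \qed

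\subsection{Proof of Proposition~\ref{prop:promise}}
Let $H$ be a uniformly random set of $L=2^{d/2}$ inputs. Let $y(\cdot)$ consist of independent uniform signs on $H$ and vanish elsewhere. Take $k(x,x')=y(x)y(x')$, let $X$ be uniform on $H$, and put $Y=y(X)$. The function $y$ has norm $1$ and zero hinge risk, so the excess risk is $1-\E[Y\widetilde f(X)]$.

Let $X$ be the test input, and say that a kernel query \emph{names} its two arguments. Consider four events.
\begin{enumerate}[itemsep=0pt]
\item $X$ is a training input. This has probability at most $n/L$.
\item Training names $X$. This has probability at most $2Q/L$.
\item The predictor, run on $X$, names some $X_j$. If record $j$ is replaced by a fixed dummy, then $X_j$ is named with probability at most $2Q/L$. By privacy, the event has probability at most $n(2e^\epsilon Q/L+\delta)$.
\item Some query names a point of $H\setminus\{X,X_1,\dots,X_n\}$. Until this happens, the run coincides with the run in which $y$ vanishes on those points. The probability is thus at most $2QL/2^d=2Q/L$.
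\end{enumerate}
Outside these events, $X$ is paired only with itself or with points outside $H$. Reversing $y(X)$ then changes no query answer and no training label, so this part of the probability space contributes zero to $\E[Y\widetilde f(X)]$. The four bounds sum to at most $n\delta+7ne^\epsilon Q/L$. Some choice of $y$ attains at least the average excess risk. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
Let $\cG_0$ be the set of candidates that are open with probability at least $1-\eta$. Let $\rho$ be uniform on a nonempty subset of $\cG_0$. We claim that some rule blocks $(g,z)\sim\rho\times\nu$ with probability greater than $\eta$.

Suppose not, and apply Lemma~\ref{lem:pack}. Write $g=(c,B)$ and $z_i=(x_i,v_i)$. With probability at least $1-2N\eta=15/16$, the candidate is open at every $z_i$ and conclusion (i) holds. In that case $c^{O'}(x_i)=\sigma_i$ for all $i$. The uniform distribution on the list $(x_i,\sigma_i)_{i\le N}$ is then realizable under $O'$.

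Independently of everything so far, draw uniform indices $I_0,\dots,I_m\le N$ and coins for $A$. Run $A$ on the examples $(x_{I_j},\sigma_{I_j})_{1\le j\le m}$ and the test input $x_{I_0}$, and count an error if it does not return $\sigma_{I_0}$. With oracle $O'$, Assumption~\ref{as:pac} bounds the error probability by $1/4+1/16$.

The run with oracle $O$ reads at most $q$ addresses, which are determined by the columns, signs, indices and coins. By (ii), the two runs differ with probability at most $qN/M=1/32$. So the error probability with oracle $O$ is at most $11/32$.

On the other hand, $I_0\notin\{I_1,\dots,I_m\}$ with probability at least $7/8$. In that case $\sigma_{I_0}$ is independent of the run with oracle $O$. The error probability is therefore at least $7/16$. This contradiction proves the claim.

By averaging, the rule given by the claim blocks at least an $\eta/2$ fraction of the subset with $\nu$-probability at least $\eta/2$ each. Start from $\cG_0$, remove these candidates, and repeat. After $K$ steps, at most $(1-\eta/2)^K|\cG|<1$ candidates remain. If none remain earlier, complete the tuple with arbitrary rules. \qed

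\subsection{Proof of Theorem~\ref{thm:pac}}
We work on the event that all selections are $\tau$-accurate. Let $c^*$ realize the distribution. For the analysis only, maintain a table $B^*\subset O$, initially empty, and put $g^*=(c^*,B^*)$. We will add at most $Nq$ addresses to $B^*$ per round, so $g^*\in\cG$ throughout.

The true transcript of $c^*$ on $X$ is compatible with $B^*$ and $V(X)$. So, almost surely, $g^*$ never votes $-Y$, and it votes $Y$ whenever it is not open. Define
\[
\Psi=\E\sum_{y=\pm1}\psi\big(\cT_y(c^*,X),B^*,V(X)\big)\in[0,6q].
\]
Neither $\Psi$ nor $\Prob(X\in S)$ ever increases.

Consider a round that starts with $\Prob(X\in S)\ge\gamma$. Apply Lemma~\ref{lem:cover} to the law of $\bar X$ given $X\in S$. A candidate to which the lemma does not apply fails to be open with conditional probability greater than $\eta$. Hence the best score in step 1 is at least $\gamma\eta/2=4\theta$. Since $\tau\le\gamma\theta/9$, the selected tuple has score at least $2\theta$. Taking $g=g^*$ in the minimum, we are in one of two cases.

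\emph{Case 1: $\Prob(X\in S,\ g^*\text{ is not open at }\bar X)\ge\theta$.}
Then $g^*$ has score at least $\gamma\theta$ in step 2. The selected candidate has score at least $\gamma\theta/2$, so it votes on a subset of $S$ of probability at least $\theta/2$. This case occurs at most $2/\theta$ times.

\emph{Case 2: some selected $\omega_j$ blocks $(g^*,\bar X)$ with probability at least $\theta$.}
Extend $B^*$ by the values of $O$ on $U_{\omega_j}(g^*)$. Step 4 extends $V(X)$ to cover $F_{\omega_j}(\bar X)$. By Lemma~\ref{lem:progress}, the potential $\Psi$ drops by at least $\theta$. This case occurs at most $6q/\theta$ times.

Since $T>(6q+2)/\theta$, the final set $S$ has probability less than $\gamma$.

It remains to count wrong votes. Let $r_i$ and $w_i$ be the probabilities that the first vote is cast by the $i$th list entry and is right or wrong, respectively. The dummy has score $0$, so $w_i\le\gamma r_i+\tau$ in every round. Hence $\sum_iw_i\le\gamma+T\tau=2\gamma$, and the total error is at most $3\gamma=\alpha$. \qed

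\subsection{Proof of Theorem~\ref{thm:bb}}
Fix a PSPACE-complete language $\mathsf{TQBF}$. We first show that both algorithms and their predictors run in polynomial time with access to $O$ and $\mathsf{TQBF}$, provided that the kernel or class does.

In this case $b$ and $q$ are polynomial. Transcripts, rules and candidates have polynomial length, so they can be enumerated, and all scores computed, in polynomial space. In each selection, every outcome has probability at least $2^{-\mathrm{poly}}$. Inverting the distribution function with polynomially many random bits and digits therefore changes each probability by a factor between $e^{-\epsilon/4}$ and $e^{\epsilon/4}$. Running the selections with $\epsilon/2$ and $t/2$ absorbs this change. Each step between queries is thus a polynomial-space function with polynomial output length, which can be computed in polynomial time with $\mathsf{TQBF}$.

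For $O:\{0,1\}^*\to\{0,1\}$, let $F^O$ be the length-preserving function whose $j$th output bit on $x$ is $O(\langle x,j\rangle)$. Suppose that a fully black-box separation exists, and instantiate it with $F^O$. Condition (i) of Definition~\ref{def:bb} gives Assumption~\ref{as:pac}, or Assumption~\ref{as:kernel}, with polynomial parameters. By Theorems~\ref{thm:priv}--\ref{thm:pac}, a single polynomial-time machine with access to $O$ and $\mathsf{TQBF}$ is a private learner for every $O$.

Combining it with the reduction gives an algorithm that makes polynomially many queries to $O$ and inverts $F^O$ with non-negligible probability, for every $O$. However, for uniformly random $O$, an algorithm with $Q$ queries inverts $F^O$ on length $\lambda$ with probability at most $2(Q+1)2^{-\lambda}$ \citep[see][]{ir}. By Markov's inequality and the Borel--Cantelli lemma, its success probability is negligible for almost every $O$. This is a contradiction. \qed

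\subsection{Proof of Theorem~\ref{thm:oracle}}
The oracle is the pair $(O,\mathsf{TQBF})$, where $O$ is built from an increasing sequence of finite tables. Enumerate all polynomially clocked machines for a kernel, and all pairs of such machines for a class and an algorithm $A$.

At stage $2i$, consider the $i$th entry. Suppose that some oracle extending the current table makes it fail at some sizes. Here failure means that the kernel is not symmetric and positive semidefinite with values in $[-1,1]$, or that $A$ errs with probability above $1/4$ on a realizable distribution. At those sizes the machines can read only finitely many addresses. Fix these addresses as in that oracle, which makes the failure permanent. If there is no such oracle, do nothing.

At stage $2i+1$, choose a large length $\lambda\ge i$ at which $F^O$ is still entirely unspecified. Set all other unspecified addresses of length at most $2^{\lambda/3}$ to $0$. Give each of the first $\lambda$ probabilistic oracle machines $2^{\lambda/3}$ steps. If $F^O$ is uniformly random on length $\lambda$, then the expected sum of their inversion probabilities is at most
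\[
2\lambda(2^{\lambda/3}+1)2^{-\lambda}<2^{-\lambda/2}.
\]
Fix a choice for which the sum is below $2^{-\lambda/2}$. These stages give (i), and they eventually specify every address.

Now take a class that is PAC learnable in polynomial time relative to the final oracle. Some entry consists of this class and an algorithm $A$ that never fails relative to that oracle. Nothing was done at its stage, so the entry fails for no extension of the finite table available then. Hardwire this table into both machines. The modified machines satisfy Assumption~\ref{as:pac} for every $O$, and they agree with the original ones on the final oracle. Theorems~\ref{thm:priv} and~\ref{thm:pac}, with the implementation from the preceding proof, give (ii). The same argument with Theorem~\ref{thm:kernel} gives (iii). \qed

\end{document}
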